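# Graph estimation under double truncation with unknown tails: a quasi-polynomial sample size for weakly dependent fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gégout-Petit, Gueudin-Muller and Karmann recover the graph of a Gaussian vector whose coordinates are replaced by zero outside a known window. Their sample size is logarithmic in the dimension $p$, and polynomial in the degree $d$ and the inverse edge strength $1/\kappa$. We show that no such guarantee is possible if the Gaussian form is assumed only inside the window. Let the latent vector be a pairwise Markov field, Gaussian inside a common bounded window, with total interaction weight at most $\lambda$ at each vertex. For $\lambda$ below a constant depending on the window, $d\kappa\le\lambda$ and $p\ge(d+1)^2$, the minimax sample size is
$$\log p\cdot\exp\Big\{\Theta\Big(\log\tfrac1\kappa+L\log\big(1+\tfrac dL\big)\Big)\Big\},\qquad L=\frac{\log(1/\kappa)}{\log(1/\lambda)}.$$
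For fixed $\lambda$ and $\kappa=d^{-2}$, this is $d^{\Theta(\log d)}\log p$. The lower bound holds in a parametric subfamily where each zero conceals only one relevant bit. For a symmetric window, that bit is the side of the truncation. If it is recorded, $O(\kappa^{-4}\log p)$ observations suffice on this subfamily.

## 1 Introduction

With complete data, graph estimation does not depend much on Gaussianity. The analysis of the graphical lasso by Ravikumar et al. (2011) replaces it by tail conditions. Discrete pairwise Markov fields with bounded total interaction at each vertex can be learned from $\mathrm{poly}(1/\kappa)\log p$ observations (Vuffray et al., 2016; Klivans and Meka, 2017).

For truncated data, the guarantees we know of use a Gaussian law on the whole space. Gégout-Petit et al. (2019) replace each coordinate by zero when it leaves a known interval. They maximise bivariate likelihoods and then apply the graphical lasso. Under non-degeneracy and incoherence assumptions, and for fixed values of the associated constants, they recover the graph once $n/\log n\gtrsim(d^2+\kappa^{-2})\log p$. Related work treats censoring with known side (Augugliaro et al., 2020), one-sided truncation of a Gaussian copula (Yoon et al., 2020) and general self-censoring of a Gaussian vector (Bhattacharyya et al., 2025).

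Non-Gaussian fields have been studied under other forms of missingness. For erasures independent of the values, Hamilton et al. (2017) treat general discrete fields at a cost doubly exponential in the degree, and Goel et al. (2019) obtain polynomial bounds for Ising models. Moitra et al. (2021) hide a fixed set of vertices and learn to sample rather than to recover the graph. Caramanis et al. (2026) prove exponential lower bounds for mean estimation and regression under an unknown, partly adversarial masking mechanism.

We ask how far the result of Gégout-Petit et al. extends when the Gaussian form is kept only where values are seen. The mechanism stays known, every variable is observed with constant probability, and the graph stays identifiable. One could keep only the observations in which a whole neighbourhood is non-zero, but their proportion is exponentially small in $d$. For weakly interacting pairwise fields, we show that the true cost is quasi-polynomial, and we determine its exponent up to universal constant factors. To our knowledge, neither bound was known.

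The lower bound uses layers of concealed signs that cancel the effect of an edge, with errors that multiply from layer to layer. The upper bound turns the interpolation method of Barvinok (2016) into a statistical procedure. It also uses the classical cluster expansion (Kotecký and Preiss, 1986; Dobrushin, 1996) and the integration by parts behind score matching (Hyvärinen, 2007). Moitra and Saks (2013) used complex analysis to undo erasures in a different problem.

Section 2 gives the model and a two step procedure. Section 3 proves the two bounds and combines them in Theorem 3.1. Section 4 shows that the cost is polynomial again if the tails are Gaussian or, in the parametric subfamily, if the concealed bit is recorded. The lemmas are proved in the Appendix.

## 2 Model and estimation procedure

### 2.1 Model

Fix a known window $W=[a,b]$ with $-\infty<a<b<\infty$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and put
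$$q=\gamma(W),\quad u=1-q,\quad B=\max(1,|a|,|b|),\quad \omega(x)=\max(1,|x|),\quad y(x)=x\mathbf 1_W(x).$$
We observe $n$ independent copies of $Y=(y(X_1),\dots,y(X_p))$, where $X$ has law
$$P(dx)\propto\exp\Big(\sum_j\psi_j(x_j)+\sum_{j<k}\psi_{jk}(x_j,x_k)\Big)\gamma^{\otimes p}(dx).$$
Almost surely, $Y_j\ne0$ if and only if $X_j\in W$. The potentials are unknown measurable functions subject to three assumptions.

**(H1)** There is a symmetric matrix $\Theta$ such that, for $x,x'\in W$,
$$\psi_j(x)=-(\Theta_{jj}-1)x^2/2,\qquad\psi_{jk}(x,x')=-\Theta_{jk}xx'.$$

**(H2)** There is a symmetric non-negative matrix $w$, with row sums at most $\lambda<1$, such that for all $x,x'\in\mathbb R$,
$$|\Theta_{jk}-\mathbf 1_{j=k}|\le w_{jk},\qquad|\psi_j(x)|\le w_{jj}\omega(x)^2/2,\qquad|\psi_{jk}(x,x')|\le w_{jk}\omega(x)\omega(x').$$

**(H3)** For $j<k$, either $\psi_{jk}\equiv0$ or $|\Theta_{jk}|\ge\kappa$. The graph $E(P)=\{\{j,k\}:j\neq k,\ \Theta_{jk}\ne0\}$ has maximum degree at most $d$.

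By (H2), for every set $A$ of vertices,
$$\sum_{j\in A}|\psi_j|+\sum_{j<k\in A}|\psi_{jk}|\le\frac\lambda2\sum_{j\in A}\omega(x_j)^2,\tag{2.1}$$
so $P$ is well defined. On $W^p$ its density is proportional to $e^{-x^\top\Theta x/2}$, so the law of $Y$ determines $\Theta$. By (H3), $E(P)$ is the conditional dependence graph of $X$.

Let $\mathcal P=\mathcal P(p,d,\kappa,\lambda)$ be the class of these laws. It contains every Gaussian law $\mathcal N(0,\Theta^{-1})$ that satisfies (H3) and for which the absolute row sums of $\Theta-I$ are at most $\lambda$.

The lower bound uses a much smaller class. Set $s=0$ on $W$. Outside $W$, set $s=-1$ below a median of $\gamma(\cdot\mid W^c)$ and $s=1$ elsewhere. If $W=[-b,b]$, then $s$ is the side of the truncation. Let $\mathcal P_0\subset\mathcal P$ consist of the laws satisfying (H3) for which:

- all $\psi_j$ vanish;
- each $\psi_{jk}(x,x')$ is a linear combination of $y(x)y(x')$, $y(x)s(x')$, $s(x)y(x')$ and $s(x)s(x')$;
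- the absolute values of the coefficients involving any one vertex sum to at most $\lambda$.

For a class $\mathcal Q$, let $n^*(\mathcal Q)$ be the least $n$ for which some estimator returns $E(P)$ with probability at least $2/3$ for every $P\in\mathcal Q$.

Throughout, we assume
$$p\ge2,\qquad d\ge1,\qquad 0<d\kappa\le\lambda\le\lambda_0.\tag{2.2}$$
The condition $d\kappa\le\lambda$ loses nothing, since (H2) and (H3) bound all degrees by $\lambda/\kappa$. The constant $\lambda_0\le1/e$ depends only on $W$ and will be decreased finitely many times. The positive constants $c_W,C_W$ also depend only on $W$. Finally, put
$$L=\frac{\log(1/\kappa)}{\log(1/\lambda)},\qquad\Lambda=\log\frac1\kappa+L\log\Big(1+\frac dL\Big).$$
We will often use $\lambda^L=\kappa$, $\ 1\le L\le\log(1/\kappa)$ and $1+d/L\le1/\kappa$.

### 2.2 Some theoretical tools

Let $T$ contain a vertex $j$ and its neighbours, and let $Q$ be $P$ conditioned on $X_T\in W^T$. Under $Q$, the density of $X_j$ given the other coordinates is proportional to
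$$\exp\Big(-\Theta_{jj}x^2/2-x\sum_{l\in T\setminus\{j\}}\Theta_{jl}X_l\Big),\qquad x\in W.\tag{2.3}$$
The function $f(x)=(x-a)(b-x)$ vanishes at both ends of $W$. Integration by parts therefore gives $v=M\theta$, where for $l,l'\in T$,
$$\theta_l=\Theta_{jl},\qquad v_l=\mathbb E_Q\big[\partial_j(f(X_j)X_l)\big],\qquad M_{ll'}=\mathbb E_Q\big[f(X_j)X_lX_{l'}\big].\tag{2.4}$$

Such systems are stable. Suppose that $v=M\theta$ and $\tilde v=\tilde M\tilde\theta$, and that all entries of $v-\tilde v$ and $M-\tilde M$ are at most $\eta$ in absolute value. With $\Delta=\theta-\tilde\theta$, we have $M\Delta=v-\tilde v+(\tilde M-M)\tilde\theta$. Hence
$$\Delta^\top M\Delta\le3\eta\qquad\text{if }\|\Delta\|_1\le1\text{ and }\|\tilde\theta\|_1\le2.\tag{2.5}$$

The event $X_T\in W^T$ may never occur in the sample, so we reach it by extrapolation. Put $\xi_l=\mathbf 1_{Y_l\ne0}-q$. Let $\mathcal F$ be the set of monomials of degree at most four in $Y_1/B,\dots,Y_p/B$, including the constant $1$. For $F\in\mathcal F$ and $z\in\mathbb C$, define
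$$G_F(z)=\mathbb E\Big[F\prod_{l\in T}\big(1+z\xi_l/q\big)\Big],\qquad R_F(z)=\frac{G_F(z)}{G_1(z)}.\tag{2.6}$$
Then $R_F(1)=\mathbb E[F\mid X_T\in W^T]$. On the other hand, the first Taylor coefficients of $R_F$ at $0$ depend only on low-dimensional margins of $Y$.

### 2.3 Estimation procedure

Set $m=\lceil20L\rceil$ and $\varepsilon=e^{-21\Lambda}$.

**Step 1: moment estimation.** Compute the empirical means of the statistics
$$F\prod_{l\in A}\xi_l,\qquad F\in\mathcal F,\quad A\subset\{1,\dots,p\},\quad|A|\le m.\tag{2.7}$$

**Step 2: graph estimation.** Call a graph *compatible* if it is the graph of some law in $\mathcal P$ under which the expectation of every statistic (2.7) differs from its empirical mean by less than $\varepsilon/2$. Let $\widehat E$ be the first compatible graph in a fixed order, or the empty graph if there is none.

Compatibility is an open condition on the empirical means, so $\widehat E$ is measurable. We make no claim about its computing time.

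## 3 Convergence results

### 3.1 Lower bound

**Proposition 3.1.** *Assume (2.2) and $p\ge(d+1)^2$. Then $n^*(\mathcal P_0)\ge e^{\Lambda/256}\log p$.*

The proof rests on a lemma, proved in Appendix A, which describes one layer of concealed signs. Let $0<\rho\le u/16$, and let $h\ge1$ and $0\le H\le h$ be integers. Let $S$ be $h^{-1/2}$ times a sum of $H$ independent uniform signs. For an entire function $g$, put
$$\Pi_Hg(z)=\mathbb E\big[e^{-\rho zS/u}g(\rho z+S)\big],\qquad\|g\|=\sup_{z\in\mathbb C}|g(z)|e^{-|z|^2/16}.$$

**Lemma 3.1.** *If $g$ is odd and entire with $\|g\|<\infty$, then $\Pi_Hg$ is odd and entire, and*
$$\|\Pi_Hg\|\le2\Big(\Big|\frac Hh-u\Big|+\frac1h\Big)\|g\|.$$

#### Proof of Proposition 3.1

**(i) Reduction to two laws.** This step is the usual mixture argument (see Tsybakov, 2009). Let $P_{(0)},P_{(1)}\in\mathcal P_0(N,d,\kappa,\lambda)$ have different graphs, with $N\le d+1$. Let $\chi^2$ be the chi-square divergence of the law of $Y$ under $P_{(1)}$ from its law under $P_{(0)}$.

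Form $J=\lfloor p/N\rfloor\ge\lfloor\sqrt p\rfloor$ independent blocks, and complete them with independent standard Gaussian coordinates. Under the null hypothesis every block has law $P_{(0)}$. Under the $i$-th alternative, block $i$ has law $P_{(1)}$ instead. All these laws belong to $\mathcal P_0$.

Under the null, the $J$ likelihood ratios of the $n$-sample are independent with mean one. The uniform mixture of the alternatives thus has divergence $((1+\chi^2)^n-1)/J$ from the null. An estimator that succeeds with probability $2/3$ forces their total variation distance to be at least $1/3$, and hence this divergence to be at least $4/9$. Therefore
$$n^*(\mathcal P_0)\,\chi^2\ge\log(1+4J/9)\ge\tfrac49\log(1+J)\ge\tfrac29\log p.\tag{3.1}$$

**(ii) A single edge.** Take $P_{(0)}=\gamma^{\otimes2}$ and $P_{(1)}\propto e^{-\kappa y(x_1)y(x_2)}\gamma^{\otimes2}$. Then $\chi^2\le(e^{2\kappa B^2}-1)^2\le16B^4\kappa^2$. For $\lambda_0$ small, (3.1) gives
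$$n^*(\mathcal P_0)\ge\kappa^{-1}\log p.\tag{3.2}$$
If $L<16$ or $d<100L$, then $\Lambda\le17\log(1/\kappa)$ and the proposition follows. From now on, $L\ge16$ and $d\ge100L$.

**(iii) Choice of the parameters.** Put
$$\rho=\lambda^2,\quad\ell=\lfloor L/8\rfloor,\quad d_*=\min(d,\kappa^{-1/4}),\quad h=\Big\lfloor\frac{d_*}{2\ell}\Big\rfloor,\quad N=\ell h+2,\quad\alpha=(\kappa\rho^{-\ell})^{1/2}.$$
For $\lambda_0$ small we have $L\le\log(1/\kappa)\le\kappa^{-1/8}/100$, so
$$d_*/L\ge\min(d/L,\,100\kappa^{-1/8})\ge100.$$
It follows that $N\le d_*$ and $h\ge4d_*/L-1\ge3d_*/L$. Whichever term attains the minimum, $h/9\ge(1+d/L)^{1/8}$. Since $\ell\ge L/16$,
$$(h/9)^\ell\ge(1+d/L)^{L/128}.\tag{3.3}$$
Also $\rho^{-\ell}\le\kappa^{-1/4}$, which gives $\alpha^2h\le\kappa^{1/2}\le\lambda^8$. Thus, for $\lambda_0$ small,
$$\alpha\sqrt h\le\rho\le\min(u/16,1/B),\qquad\kappa N^2B^2\le1,\qquad6\rho/u+N\kappa\le\lambda.\tag{3.4}$$
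The last inequality uses $N\kappa\le\kappa^{3/4}\le\lambda^{12}$.

**(iv) The two laws.** The $N$ vertices consist of two terminals, $0$ and $*$, and of layers $I_1,\dots,I_\ell$ of size $h$. Write $y_j=y(x_j)$ and define
$$S_i=h^{-1/2}\sum_{l\in I_i}s(x_l),\qquad\tau_0=\alpha y_0,\qquad\tau_i=\rho\tau_{i-1}+S_i,$$
$$\Psi_\pm=-\frac\rho u\sum_{i=1}^\ell S_i\tau_{i-1}\pm\alpha y_*\tau_\ell,\qquad D=\exp\Big(-\kappa\sum_{j<k}y_jy_k\Big).$$
The last sum runs over all pairs of the $N$ vertices. Let $P_\pm=Z_\pm^{-1}De^{\Psi_\pm}\gamma^{\otimes N}$, where $Z_\pm$ is the normalising constant.

Solving the recursion for $\tau_i$ gives
$$\Psi_\pm=-\frac1u\sum_{i'<i}\rho^{i-i'}S_iS_{i'}-\frac{\alpha y_0}u\sum_i\rho^iS_i\pm\alpha y_*\sum_i\rho^{\ell-i}S_i\pm\kappa y_0y_*.\tag{3.5}$$
The potentials therefore have the form required in $\mathcal P_0$.

Consider the absolute values of the coefficients in the three sums of (3.5). At a vertex in a layer they total at most $4\rho/u+\alpha h^{-1/2}(\rho/u+1)\le6\rho/u$. At $0$ they total at most $\rho/u$, and at $*$ at most $2\rho$. The terms $y_jy_k$ add at most $N\kappa$ at each vertex. By (3.4), every total is at most $\lambda$.

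Both laws have $\Theta_{jk}=\kappa$ for all pairs other than $\{0,*\}$. Under $P_+$ we have $\psi_{0*}\equiv0$, whereas under $P_-$ we have $\Theta_{0*}=2\kappa$. So both laws belong to $\mathcal P_0(N,d,\kappa,\lambda)$, and their graphs differ.

**(v) The observed likelihoods.** Let $\mathbb E_\gamma$ denote expectation under $\gamma^{\otimes N}$. Relative to the law of $Y$ under this measure, the density of $Y$ under $P_\pm$ is $D\mathcal L_\pm/Z_\pm$, where $\mathcal L_\pm=\mathbb E_\gamma[e^{\Psi_\pm}\mid Y]$.

Under $\gamma^{\otimes N}$, the numbers $H_i$ of zeros in the layers are independent and binomial with parameters $(h,u)$. Given $Y$, the variables $s(X_l)$ at the zeros are independent uniform signs. Integrating out $S_\ell,\dots,S_1$ in turn yields
$$\mathcal L_\pm=(\Pi_{H_1}\cdots\Pi_{H_\ell}\,g_\pm)(\alpha Y_0),\qquad g_\pm(z)=e^{\pm\alpha Y_*z}.$$
The function $g_+-g_-$ is odd. Since $\alpha B\le1$ and $|z|\le4+|z|^2/16$, its norm is at most $2e^4$. Applying Lemma 3.1 $\ell$ times gives
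$$|\mathcal L_+-\mathcal L_-|\le2e^{4+1/16}\prod_{i=1}^\ell2\Big(\Big|\frac{H_i}h-u\Big|+\frac1h\Big).$$
Each factor of the product has second moment at most $4\big(\frac1{2\sqrt h}+\frac1h\big)^2\le9/h$. By independence,
$$\mathbb E_\gamma(\mathcal L_+-\mathcal L_-)^2\le e^{10}(9/h)^\ell.$$

By (3.5), $\mathbb E_\gamma[\Psi_\pm\mid Y]=\pm\kappa Y_0Y_*$. Jensen's inequality and (3.4) then give $\mathcal L_\pm\ge e^{-1/2}$. Moreover $|\log D|\le1/2$, so $Z_\pm\ge e^{-1}$.

Relabel $P_+,P_-$ as $P_{(0)},P_{(1)}$ in such a way that $Z_{(0)}\le Z_{(1)}$. Then
$$\chi^2=\operatorname{Var}_{P_{(0)}}\Big(\frac{Z_{(0)}\mathcal L_{(1)}}{Z_{(1)}\mathcal L_{(0)}}\Big)\le\mathbb E_{P_{(0)}}\Big(\frac{\mathcal L_{(1)}}{\mathcal L_{(0)}}-1\Big)^2=\frac1{Z_{(0)}}\mathbb E_\gamma\frac{D(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_{(0)}}\le e^{12}\Big(\frac9h\Big)^\ell.$$
With (3.1) and (3.3), this gives $n^*(\mathcal P_0)\ge e^{-14}(1+d/L)^{L/128}\log p$. The geometric mean of this bound and (3.2) is
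$$e^{-7}\kappa^{-1/2}(1+d/L)^{L/256}\log p,$$
which is at least $e^{\Lambda/256}\log p$ for $\lambda_0$ small. ∎

### 3.2 Upper bound and graph recovery

**Proposition 3.2.** *Assume (2.2) and $n\ge e^{43\Lambda}\log p$. For every $P\in\mathcal P$, we have $\widehat E=E(P)$ with probability at least $1-2(p+1)^{-2}$.*

We need two lemmas, proved in Appendices B and C. The first is a standard kind of high-temperature estimate, and is used to prove the second. Call a family $\mu=(\mu_1,\dots,\mu_p)$ of complex measures *$K$-admissible* if $\mu_j(\mathbb R)=1$ and $|\mu_j|\le K\gamma$ for all $j$. For a set $V$ of vertices, put
$$\Xi_\mu(V)=\int\exp\Big(\sum_{j\in V}\psi_j+\sum_{j<k\in V}\psi_{jk}\Big)\prod_{j\in V}\mu_j(dx_j),\qquad\Xi_\mu(\emptyset)=1.$$

**Lemma 3.2.** *There is a universal $c_0>0$ with the following property. Assume (H2), and let $\mu$ be $K$-admissible with $K\ge1$ and $K^2\lambda\le c_0$. Then no $\Xi_\mu(V)$ vanishes, and for all $j\in V$,*
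$$\Big|\frac{\Xi_\mu(V)}{\Xi_\mu(V\setminus\{j\})}-1\Big|\le\frac12.$$

**Lemma 3.3.** *Assume (2.2), and let $P,\tilde P\in\mathcal P$. Suppose that their expectations of each statistic (2.7) differ by at most $\varepsilon$. Then, for all $F\in\mathcal F$ and $1\le|T|\le3d$,*
$$\big|\mathbb E_P[F\mid X_T\in W^T]-\mathbb E_{\tilde P}[F\mid X_T\in W^T]\big|\le3\kappa^3.$$

#### Proof of Proposition 3.2

There are at most $(p+1)^{m+4}$ statistics (2.7), all with values in $[-1,1]$. By Hoeffding's inequality, the probability that some empirical mean has error at least $\varepsilon/2$ is at most $2(p+1)^{m+4}e^{-n\varepsilon^2/8}$.

We have $m+6\le27\Lambda$ and $\log(p+1)\le2\log p$. For $\lambda_0$ small, $n\varepsilon^2\ge e^\Lambda\log p\ge432\Lambda\log p$. The above probability is therefore at most $2(p+1)^{-2}$.

Outside this event, $E(P)$ is compatible. Hence $\widehat E=E(\tilde P)$ for some $\tilde P$ such that the pair $(P,\tilde P)$ satisfies the hypothesis of Lemma 3.3. It remains to show that any two such laws have the same graph.

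Suppose not. Exchanging the two laws if necessary, let $\{j,k\}\in E(P)\setminus E(\tilde P)$. Let $T$ consist of the neighbours of $j$ in either graph and the neighbours of $k$ in $E(P)$. Then $j,k\in T$ and $|T|\le3d$.

Form the systems (2.4) for both laws. Their entries are conditional expectations of polynomials of degree at most four, with coefficient sums bounded in terms of $W$. By Lemma 3.3, corresponding entries differ by at most $C_W\kappa^3$. By (H2), $\|\Delta\|_1\le2\lambda\le1$ and $\|\tilde\theta\|_1\le2$. So (2.5) gives $\Delta^\top M\Delta\le3C_W\kappa^3$.

On the other hand, conditioning on all coordinates except $X_k$ shows that
$$\Delta^\top M\Delta=\mathbb E_Q\big[f(X_j)(\Delta^\top X_T)^2\big]\ge\Delta_k^2\,\mathbb E_Q\big[f(X_j)\operatorname{Var}_Q(X_k\mid X_{-k})\big].$$
Formula (2.3) applies to both $j$ and $k$, and its exponent is at most $2B^2$ in absolute value. Both conditional densities are thus bounded below on $W$ by a constant depending only on $W$. As $|\Delta_k|\ge\kappa$, we get $\Delta^\top M\Delta\ge c_W\kappa^2$. Since $\kappa\le\lambda_0$, the two bounds are contradictory for $\lambda_0$ small. ∎

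The two propositions together give the main result.

**Theorem 3.1.** *For every bounded window $W=[a,b]$ there is $\lambda_0>0$ such that, whenever $d\ge1$, $0<d\kappa\le\lambda\le\lambda_0$ and $p\ge(d+1)^2$,*
$$e^{\Lambda/256}\log p\ \le\ n^*(\mathcal P_0)\ \le\ n^*(\mathcal P)\ \le\ \big\lceil e^{43\Lambda}\log p\big\rceil,$$
*where $\Lambda=\log(1/\kappa)+L\log(1+d/L)$ and $L=\log(1/\kappa)/\log(1/\lambda)$.*

**Remarks.**

- Fix $\lambda\le\lambda_0$, take $\kappa=d^{-2}$ and let $d\to\infty$ with $p\ge(d+1)^2$. Then $\Lambda\sim2(\log d)^2/\log(1/\lambda)$, so both sample sizes are $d^{\Theta(\log d)}\log p$.
- For fixed $\lambda\le\lambda_0$, there are no constants $c,C>0$ for which an estimator achieves $\max_{j,k}|\widehat\Theta_{jk}-\Theta_{jk}|\le Cd^C(\log p/n)^c$ with probability $2/3$ on all the classes $\mathcal P_0$. Thresholding it at $\kappa/2$ would contradict the previous remark. The entrywise bound of Gégout-Petit et al. thus has no polynomial analogue here.
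- No variable in the lower bound is latent. In $\mathcal P_0$, each coordinate is observed with probability at least $qe^{-2\lambda B^2}$, whatever the values of the others.

## 4 Impact of the tails and of the side of truncation

The lower bound needs both non-Gaussian tails and the loss of the bit $s$. Part (b) below is essentially the result of Gégout-Petit et al. (2019). We include it so that the comparison is made under the same assumptions.

**Proposition 4.1.** *Assume (2.2).*

*(a) If $s(X_1),\dots,s(X_p)$ are recorded along with $Y$, then $C_W\kappa^{-4}\log p$ observations suffice to recover the graph on $\mathcal P_0$ with probability $2/3$.*

*(b) On the Gaussian laws $\mathcal N(0,\Theta^{-1})$ in $\mathcal P$, $C_W\kappa^{-2}\log p$ observations of $Y$ alone suffice.*

*Proof.* Extend $f$ and $f'$ by zero outside $W$. In each case we use Step 2 on the relevant class, with $O(p^3)$ observable statistics bounded by $C_W$. By Hoeffding's inequality, it is enough to show that two laws have the same graph when their expectations of these statistics differ by at most $\eta$. Here $\eta=c_W\kappa^2$ in (a) and $\eta=c_W\kappa$ in (b).

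(a) Fix $j$, and let $\Phi$ be the vector of the variables $Y_l$ and $s(X_l)$, $l\ne j$. On $W$, the conditional density of $X_j$ is proportional to $\exp(-x^2/2-x\,\theta^\top\Phi)$. Here $\|\theta\|_1\le\lambda$, and the coefficient of $Y_k$ is $\Theta_{jk}$. Integration by parts gives $v=M\theta$ with
$$v=\mathbb E\big[(f'(X_j)-X_jf(X_j))\Phi\big],\qquad M=\mathbb E\big[f(X_j)\Phi\Phi^\top\big].$$
For two laws, (2.5) gives $\Delta^\top M\Delta\le3\eta$.

Suppose that their graphs differ at $\{j,k\}$. Each coordinate has conditional density at least $e^{-2B^2}$ with respect to $\gamma$. Integrating $X_k$ only over $W$, where $s=0$, gives $\Delta^\top M\Delta\ge c_W'\kappa^2$ for some $c'_W>0$. This is impossible if $c_W<c_W'/3$.

(b) For $j\ne k$, let $U=(X_j,X_k)^\top$ and $g=f(X_j)f(X_k)$. The precision matrix $\Omega$ of $U$ has eigenvalues in $[1/2,2]$. Integration by parts gives
$$\big(\mathbb E\,\partial_i(gU_{i'})\big)_{i,i'\le2}=\Omega\,\mathbb E[gUU^\top].$$
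The smallest eigenvalue of $\mathbb E[gUU^\top]$ is bounded below in terms of $W$. If these moments agree within $\eta$ for two laws, then the matrices $\Omega$ and their inverses agree within $C_W\eta$. So do all entries of the covariance matrices $\Sigma$ and $\tilde\Sigma$. The entries of $\Theta-\tilde\Theta=\Theta(\tilde\Sigma-\Sigma)\tilde\Theta$ are then at most $4C_W\eta$, which is less than $\kappa$ for $c_W$ small. ∎

## 5 Discussion

The Gaussian form of the unobserved tails is what makes graph estimation polynomial in this zero-inflated model. Without it, and even for weak interactions, the minimax sample size is quasi-polynomial. For a symmetric window, the loss on $\mathcal P_0$ comes entirely from recording the two tails with the same symbol.

Several questions remain open. The constants $1/256$ and $43$ have not been optimised, and we do not identify the exact constant in the exponent. The upper bound needs a small $\lambda$. We do not know whether bounded potentials of large constant total weight can force a cost exponential in $d$. Finally, our example modifies the pair potentials outside the window. It does not settle the intermediate model in which they remain bilinear everywhere and only the $\psi_j$ are unknown.

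## Appendix A. Proof of Lemma 3.1

Since $S$ is symmetric and takes finitely many values, $\Pi_Hg$ is odd and entire. Fix $z\in\mathbb C$, and put
$$\varphi(t)=e^{-\rho zt/u}g(\rho z+t)=\sum_{k\ge0}\varphi_kt^k,\qquad M_z=\|g\|e^{|z|^2/16}.$$
As $\rho\le u/16$, for all $t\in\mathbb C$,
$$|\varphi(t)|\le\|g\|\exp\Big(\frac{|z|^2+|t|^2}{32}+\frac{\rho^2|z|^2+|t|^2}8\Big)\le M_ze^{|t|^2/6}.\tag{A.1}$$
Cauchy's estimate on the circle $|t|^2=3k$ gives $|\varphi_k|\le M_z(e/(3k))^{k/2}$ for $k\ge1$.

Let $Z\sim\mathcal N(0,u)$. For real $z$, completing the square gives
$$\mathbb E\varphi(Z)=e^{\rho^2z^2/(2u)}\,\mathbb Eg(Z)=0.$$
By (A.1), the left side is an entire function of $z$. It therefore vanishes for all $z\in\mathbb C$.

The arithmetic–geometric mean inequality gives $(2k-1)!!\le k^k$. Hence $\mathbb E|Z|^k\le k^{k/2}$, and $\sum_k|\varphi_k|\,\mathbb E|Z|^k<\infty$ because $e<3$. We may thus integrate term by term. Odd moments vanish, so
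$$\Pi_Hg(z)=\mathbb E\varphi(S)-\mathbb E\varphi(Z)=\sum_{k\ge1}\varphi_{2k}\big(\mathbb ES^{2k}-\mathbb EZ^{2k}\big).$$

Put $\sigma=H/h\in[0,1]$ and expand $S^{2k}$ over tuples of indices. Every tuple with non-zero expectation is compatible with at least one pairing of the $2k$ positions. Among these tuples are those in which $k$ distinct indices each appear twice. Therefore
$$(2k-1)!!\prod_{i=0}^{k-1}\Big(\sigma-\frac ih\Big)_+\le\mathbb ES^{2k}\le(2k-1)!!\,\sigma^k.$$
The product is at least $\sigma^k-\binom k2/h$, and $|\sigma^k-u^k|\le k|\sigma-u|$. Consequently,
$$|\Pi_Hg(z)|\le M_z\sum_{k\ge1}\Big(\frac e6\Big)^k\Big(k|\sigma-u|+\frac1h\binom k2\Big)\le2M_z\Big(|\sigma-u|+\frac1h\Big).$$
The last step uses $e/6<1/2$ and $\sum_kk2^{-k}=\sum_k\binom k22^{-k}=2$. ∎

## Appendix B. Proof of Lemma 3.2

Let $C_0=\int\omega^2e^{\omega+\omega^2/4}d\gamma\in[1,\infty)$ and $c_0=1/(10C_0^2)$. In particular $\lambda\le1/10$.

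Write $e^{\psi_{kl}}=1+(e^{\psi_{kl}}-1)$ and expand the product as a sum over graphs on $V$. Grouping the graphs by the connected component $A$ of $j$ gives
$$\Xi_\mu(V)=\sum_{A:\ j\in A\subset V}\zeta(A)\,\Xi_\mu(V\setminus A),\tag{B.1}$$
where
$$\zeta(A)=\int e^{\sum_{k\in A}\psi_k}\sum_{\Gamma\text{ connected on }A}\ \prod_{kl\in\Gamma}(e^{\psi_{kl}}-1)\prod_{k\in A}\mu_k(dx_k).$$
Since $\mu_j(\mathbb R)=1$ and $|e^t-1|\le|t|e^{|t|}$, we have $|\zeta(\{j\})-1|\le KC_0\lambda$.

Now let $|A|\ge2$. Every connected graph contains a spanning tree. Sum first over the tree, and then freely over the other edges, using $1+|e^t-1|\le e^{|t|}$. With (2.1) and $\nu=2Ke^{\omega^2/4}\gamma$, this gives
$$2^{|A|}|\zeta(A)|\le\sum_{\mathcal T\text{ tree on }A}\int\prod_{kl\in\mathcal T}w_{kl}\omega(x_k)\omega(x_l)\prod_{k\in A}\nu(dx_k).$$

Let $t_i(j,x)$ be the sum of these tree weights over all trees rooted at $j$ with depth at most $i$ and vertices in $\{1,\dots,p\}$. Here $x_j=x$ is held fixed rather than integrated, so $t_0=1$. Dropping the requirement that the subtrees of the root be disjoint,
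$$t_{i+1}(j,x)\le\prod_{k\ne j}\Big(1+w_{jk}\omega(x)\int\omega\,t_i(k,\cdot)\,d\nu\Big).$$
Put $\beta=2KC_0\lambda\le1$. If $t_i\le e^{\beta\omega}$, each integral is at most $2KC_0$, and hence $t_{i+1}\le e^{\beta\omega}$. By induction this bound holds for all $i$. Removing the one-vertex tree, we obtain
$$\sum_{A\ni j,\ |A|\ge2}2^{|A|}|\zeta(A)|\le\int(e^{\beta\omega}-1)\,d\nu\le2KC_0\beta=4K^2C_0^2\lambda.$$

We conclude by induction on $|V|$. The induction hypothesis gives $\Xi_\mu(V\setminus\{j\})\ne0$ and
$$|\Xi_\mu(V\setminus A)|\le2^{|A|-1}|\Xi_\mu(V\setminus\{j\})|.$$
Dividing (B.1) by $\Xi_\mu(V\setminus\{j\})$, the ratio in the lemma differs from $1$ by at most $KC_0\lambda+4K^2C_0^2\lambda\le1/2$. In particular $\Xi_\mu(V)\neq0$. ∎

## Appendix C. Proof of Lemma 3.3

Write $[p]=\{1,\dots,p\}$, and put $t=|T|$, $r=\lambda^{-1/5}$ and $K=2r/q$. For $\lambda_0$ small,
$$r\ge2,\qquad(3K)^2\lambda\le c_0,\qquad(9K)^4\le1/\lambda.$$
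Lemma 3.2 thus applies to all $3K$-admissible families. If two such families $\mu,\mu'$ differ only on a set $U$, removing the vertices of $U$ one at a time shows that
$$|\Xi_{\mu'}([p])/\Xi_\mu([p])|\le3^{|U|}.\tag{C.1}$$

**The denominator.** For $|z|\le r$, let $\mu_l^z=(1+z\xi_l/q)\gamma$ if $l\in T$, and $\mu_l^z=\gamma$ otherwise. This family is $K$-admissible, so
$$G_1(z)=\Xi_{\mu^z}([p])/\Xi_{\mu^0}([p])\ne0.$$
Removing the vertices of $T$ one at a time gives $G_1(z)=\prod_{i=1}^tb_i(z)/b_i(0)$, where each $b_i$ is analytic and $|b_i-1|\le1/2$. Principal logarithms then define an analytic $\log G_1$ that vanishes at $0$ and has modulus at most $2t\log2$. By the Schwarz lemma,
$$|G_1(z)|\ge e^{-2t|z|}\qquad(|z|\le1).\tag{C.2}$$

**The ratio.** Write $F=\prod_{l\in U}F_l(x_l)$ with $|U|\le4$ and $|F_l|\le1$. For $l\in U$, put
$$c_l=1-\int F_l\,d\mu_l^z,\qquad\mu_l'=F_l\mu_l^z+c_l\gamma.$$
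Then $|c_l|\le K+1$, $\ \mu_l'(\mathbb R)=1$ and $|\mu_l'|\le3K\gamma$.

Substitute $F_l\mu_l^z=\mu_l'-c_l\gamma$ in $G_F$ and expand. This writes $R_F(z)$ as a combination of ratios of the form (C.1), with coefficients of total modulus at most $(K+2)^4$. Hence
$$|R_F(z)|\le(9K)^4\le1/\lambda\qquad(|z|\le r).\tag{C.3}$$
The same bounds hold for the functions $\tilde G_F$ and $\tilde R_F$ attached to $\tilde P$. We now expand $R_F(1)-\tilde R_F(1)$ in the Taylor series at $0$.

**Degrees above $m$.** By (C.3) and Cauchy's estimate, these terms contribute at most
$$\frac2\lambda\sum_{k>m}r^{-k}\le\frac2\lambda r^{-m}\le\frac{2\kappa^4}\lambda\le2\kappa^3.$$

**Degrees at most $m$.** We have
$$R_F-\tilde R_F=\frac{(G_F-\tilde G_F)-\tilde R_F\,(G_1-\tilde G_1)}{G_1}.$$
Let $\delta_F$ and $\delta_1$ be the polynomials $G_F-\tilde G_F$ and $G_1-\tilde G_1$ truncated at degree $m$. Up to degree $m$, the function $R_F-\tilde R_F$ has the same Taylor coefficients as $(\delta_F-\tilde R_F\delta_1)/G_1$.

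By hypothesis, the coefficients of $z^k$ in $\delta_F$ and $\delta_1$ have modulus at most $\binom tkq^{-k}\varepsilon$. On the circle $|z|=m/(m+t)$ we have $t|z|\le m$, so
$$|\delta_F(z)|,\ |\delta_1(z)|\le\varepsilon(1+|z|/q)^t\le\varepsilon e^{m/q}.$$
By (C.2) and (C.3), the quotient has modulus at most $2\lambda^{-1}e^{3m/q}\varepsilon$ on this circle. Cauchy's estimate bounds the contribution of degrees $0,\dots,m$ by
$$\frac{2(m+1)e^{3m/q}}\lambda\Big(1+\frac tm\Big)^m\varepsilon.\tag{C.4}$$

Recall that $20L\le m\le21L$ and $t\le3d$. For $\lambda_0$ small,
$$2(m+1)e^{3m/q}\le(4e^{3/q})^m\le\lambda^{-m/21}\le\frac1\kappa,\qquad\Big(1+\frac tm\Big)^m\le\Big(1+\frac dL\Big)^{21L}.$$
Since $\varepsilon=\kappa^{21}(1+d/L)^{-21L}$, the quantity (C.4) is at most $\kappa^{19}\le\kappa^3$. Adding the two contributions gives $|R_F(1)-\tilde R_F(1)|\le3\kappa^3$. ∎
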